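\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,natbib,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\fB}{\mathfrak B}
\newcommand{\bF}{\mathbf F}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{On Root-$n$ Inference in Stochastic Differential Equations with Unobserved Time-Varying Covariates and a Single Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ independent stochastic differential equations ($SDE$s) with unit diffusion coefficient and drifts $\phi_i(t)b_\beta(x)$, observed continuously on a fixed time interval. The factors $\phi_i$ carry the effect of time-varying covariates, which we do not observe. They are unknown measurable functions, one per individual, required only to be uniformly bounded and not negligible on average. Suppose that $b_\beta$ is smooth and Lipschitz, has a single, simple zero, and stays away from zero at infinity. From the excursions of a path away from this equilibrium we construct explicit statistics whose mean is exactly zero for every $\phi_i$. If the parametrization is non-degenerate and meets a non-symmetry condition, which holds whenever $b_\beta''$ does not vanish at the equilibrium, these statistics yield $\sqrt n$-consistent and asymptotically normal estimators of the whole of $\beta$. We also prove that neither the non-symmetry condition nor the equilibrium can simply be dropped. Without the latter, even an affine family can have no better than a logarithmic minimax rate.
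\\[2mm]
{\it {\bf Keywords:} Asymptotic normality; Brownian excursions; Functional differencing; Incidental parameters; Minimax rate; Omitted covariates.}
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a system of $SDE$s for longitudinal data, individuals share a mechanism but live under different and changing conditions. \citet{MB16} express this by a drift in product form. With unit diffusion coefficient their system is
\begin{equation}
dX_i(t)=\phi_i(t)\,b_\beta(X_i(t))\,dt+dW_i(t),\qquad X_i(0)=x^i,\quad 0\le t\le T,\quad i=1,\ldots,n.
\label{eq:sde}
\end{equation}
Here the $W_i$ are independent Wiener processes, $\beta$ is a common unknown parameter, and $\phi_i$ is a linear combination of known functions of observed covariates. They study maximum likelihood and Bayesian inference as $n\to\infty$.

A list of covariates is seldom complete, and the form in which they act is seldom known. We therefore ask how well $\beta$ can be estimated if the covariates are not observed at all. Each individual then brings an unknown \emph{function} $\phi_i$, which cannot be estimated consistently because $T$ is fixed. This is the incidental parameter problem of \citet{NS48}, with incidental parameters of infinite dimension.

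The work on systems of $SDE$s known to us keeps the unobserved individual effects finite-dimensional and constant in time; see the review of \citet{Del20}. \citet{DGS13} treat Gaussian effects, and \citet{GSD17} allow multivariate states and observed time-dependent covariates. \citet{DM25} allow normal variance-mean mixtures in the drift and effects in the diffusion coefficient. \citet{CGS13} estimate the density of a scalar effect nonparametrically when $b$ is known. In panel data econometrics, the closest idea is to look for moment conditions that are free of the individual effects. \citet{Cha92} and \citet{Woo97} do so for multiplicative effects, and \citet{Bon12} develops the general method of functional differencing; recent advances include \citet{HW20} and \citet{BDG25}. There time is discrete, and each individual effect is again a finite-dimensional vector.

We show that an entire unknown function can be differenced out of (\ref{eq:sde}) when $b=b_\beta$ has a single, simple zero $\mu$. The idea is the following. Evaluate the likelihood along an auxiliary process with drift $\kappa(t)/b(x)$. The cross term in the exponent is then $\phi b\cdot\kappa/b=\kappa\phi$, which does not involve the path, so the likelihood has mean $\exp(\int\kappa\phi)$. Started from $\mu$, the auxiliary equation has two solutions, one on each side of $\mu$, and both give this same mean. If $\kappa$ starts at the value $b'(\mu)$, both solutions have explicit densities with respect to the excursion measure of Brownian motion. The difference of the two densities, summed over the excursions of the observed path, has mean zero whatever $\phi$ may be. No symmetry of $b$ is used.

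We then prove that these moment conditions determine all of $\beta$, and not only the position of the equilibrium. The result is an estimator that converges at the rate $\sqrt n$, the same rate as if every $\phi_i$ were known. Besides regularity and non-degeneracy of the family $b_\beta$, we need the $\phi_i$ to be bounded and not negligible on average, and we must exclude perturbations of an odd drift by an odd function. The $\phi_i$ need not be smooth, of constant sign, or drawn from a common distribution.

Our tools are classical. We use It\^o's excursion theory and its link with the three-dimensional Bessel process (\citealp{Imh84}; \citealp{RY99}). The construction is in the spirit of the martingales vanishing on the Brownian zero set studied by \citet{AY92}. The estimator is a method of moments estimator with infinitely many moments, as in \citet{CF00}, followed by Le Cam's discretized Newton step (\citealp{vdV98}, Section 5.7).

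Section \ref{sec:model} describes the model. The moment conditions are constructed in Section \ref{sec:moments}, and Section \ref{sec:ident} shows that they identify $\beta$. Section \ref{sec:asymp} contains the main results, Theorems \ref{th:rate} and \ref{th:normal}. Section \ref{sec:lower} gives two lower bounds, and Section \ref{sec:conclusion} concludes. Each theorem is stated at the end of the argument that proves it.

Throughout, $C$ is a finite constant that may change from line to line, $Z^*$ is the supremum of $|Z|$ over the time interval at hand, and $\mathcal E(N)=\exp(N-\langle N\rangle/2)$. A prime denotes the derivative in the state or time variable, and ``$\stackrel{\mathcal L}{\rightarrow}$'' denotes convergence in distribution.

\section{The $SDE$ set-up}
\label{sec:model}

We consider (\ref{eq:sde}) under the following standing assumption.
\begin{itemize}
\item[(H1)] The parameter space $\fB\subset\mathbb R^q$ is a compact rectangle with non-empty interior, and $(\beta,x)\mapsto b_\beta(x)$ is $C^3$. Moreover $|b_\beta'(x)|\le C$, and the first and second derivatives of $b_\beta(x)$ in $\beta$ are bounded by $C(1+|x|)$.
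\end{itemize}

\subsection{Unobserved time-varying covariates}

The incidental parameter of the $i$-th individual is $\omega_i=(x^i,\phi_i)$. For $R>0$ let
$$\mathcal K=\{\omega=(x,\phi)\in\mathbb R\times L^\infty[0,T]:\ |x|\le R,\ \|\phi\|_\infty\le R\}.$$
We give $\phi$ the weak$^*$ topology, which on $\mathcal K$ amounts to uniform convergence of the primitives. Thus $\mathcal K$ is a compact metric space. Its Borel sets are the same as for the $L^2$ norm. We treat the $\omega_i$ as deterministic. Random covariates independent of $(W_i)_{i\ge1}$ are covered by conditioning, and they may be dependent across individuals.

\subsection{Likelihood}

Call a $C^1$ function $a$ \emph{admissible} if $|a(x)|\le K(1+|x|)$. The constant $K$ is fixed so large that $b_\beta+\eta\,\zeta^T\nabla_\beta b_\beta$ is admissible for all $\beta\in\fB$, $|\eta|\le1$ and $\|\zeta\|\le1$. Let $P_{\omega,a}$ be the law of the solution of $dX=\phi\,a(X)dt+dW$ with $X_0=x$, and write $P_{\omega,\beta}$ when $a=b_\beta$. Let $\mathbb W_x$ be Wiener measure started at $x$, with expectation $E_x$. Then $dP_{\omega,a}/d\mathbb W_x=L_T$, where
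$$L_t=\exp\left(\int_0^t\phi\,a(X)\,dX-\frac12\int_0^t\phi^2a^2(X)\,ds\right).$$
The score for $\beta$ is $S=\int_0^T\phi\,\nabla_\beta b_\beta(X)\,dW$.

\begin{lemma}
\label{lem:lik}
Assume (H1). The bounds below are uniform in $\omega\in\mathcal K$ and in admissible $a,a_1$.
\begin{itemize}
\item[(i)] $E_xL_T^{p_0}\le C$ for some $p_0>1$.
\item[(ii)] Let $p<\infty$. If $|a_1(x)-a(x)|\le\eta(1+|x|)$ and $\eta$ is small enough, then
$$\frac{dP_{\omega,a_1}}{dP_{\omega,a}}=1+\int_0^T\phi\,(a_1-a)(X)\,dW+O(\eta^2)\quad\mbox{in }L^p(P_{\omega,a}).$$
\item[(iii)] The $\mathbb W_0$-density of the law of $X-x$ under $P_{\omega,\beta}$ is continuous in $(\omega,\beta)$ for the weak topology of $L^{p_0}(\mathbb W_0)$.
\end{itemize}
\end{lemma}

\noindent{\it Proof.} Under $P_{\omega,a}$, Gronwall's inequality gives $X^*\le C(1+W^*)$. Hence $E\exp(\eps X^{*2})\le C$ for some $\eps>0$. For a continuous local martingale $N$ and real $p$, the Cauchy--Schwarz inequality gives
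$$E\,\mathcal E(N)_T^p\le\left[E\exp\{(2p^2-p)\langle N\rangle_T\}\right]^{1/2}.$$
Since $E_xL_T^{p_0}=E_{\omega,a}\,\mathcal E(-\int\phi\,a(X)dW)_T^{1-p_0}$, this proves (i). For (ii) take $N=\int\phi\,(a_1-a)(X)dW$. Then $\mathcal E(N)$ is bounded in $L^{4p}$ for small $\eta$, and it remains to apply the Burkholder--Davis--Gundy and H\"older inequalities to $\mathcal E(N)-1=\int\mathcal E(N)dN$ and to $\mathcal E(N)-1-N=\int(\mathcal E(N)-1)dN$.

For (iii), let $(\omega_j,\beta_j)\to(\omega,\beta)$ and drive all the equations by one Wiener process. We have $\int_0^t(\phi_j-\phi)b_\beta(X)ds\to0$ uniformly in $t$, so the solutions converge uniformly by Gronwall's inequality. The laws therefore converge weakly, and (iii) follows from (i). \hfill$\Box$

\section{Moment conditions free of the covariates}
\label{sec:moments}

\subsection{Assumptions}

\begin{itemize}
\item[(H2)] Each $b_\beta$ has exactly one zero $\mu_\beta$, with $b_\beta'(\mu_\beta)=1$. Also $\liminf_{|x|\to\infty}\inf_\beta|b_\beta(x)|>0$.
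\end{itemize}
Requiring the slope to be $1$ only fixes the scale of $b_\beta$, which could otherwise be absorbed in the $\phi_i$. Mean reversion corresponds to $\phi_i<0$.

Write $b=b_\beta$, $\mu=\mu_\beta$ and $y=x-\mu$. By compactness and Taylor's formula, $\mu_\beta$ is continuous in $\beta$, $b(x)$ has the sign of $y$, and uniformly in $\beta$,
\begin{equation}
|b(x)|\ge\frac{\min(|y|,1)}{C},\qquad \left|\frac1{b(x)}-\frac1y\right|\le C,\qquad \frac{|1-b'(x)|}{b^2(x)}\le C\left(1+\frac1{|y|}\right).
\label{eq:bounds}
\end{equation}

\subsection{The moment functions}

We use the coordinate that linearizes the vector field $b$ at its zero:
$$g(x)=y\exp\left\{\int_\mu^x\left(\frac1{b(z)}-\frac1{z-\mu}\right)dz\right\},\qquad\mbox{so that}\quad bg'=g.$$
A \emph{design} is a triple $\tau=(h,\kappa,k)$ of the following kind. The number $h$ lies in $(0,T)$. The function $\kappa:[0,h]\to[1,\infty)$ is Lipschitz and equals $1$ near $0$. The function $k$ is continuous with compact support in $(0,T-h)$. For a path $f$ with $f_0=\mu$ that avoids $\mu$ on $(0,h]$, put
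\begin{equation}
\Xi_t(f)=|g(f_t)|^{\kappa(t)}\exp\left[-\int_0^t\left\{\kappa'\log|g(f)|+\frac{\kappa\,(\kappa-b'(f))}{2b^2(f)}\right\}ds\right],\qquad t\le h.
\label{eq:Xi}
\end{equation}
Let $\mathcal G$ be the set of $\gamma\in(0,T-h)$ such that $X_\gamma=\mu$ and $X\neq\mu$ on $(\gamma,\gamma+h]$. These are the starting times of the excursions longer than $h$, and there are at most $T/h$ of them. Our moment function is
\begin{equation}
F_{\beta,\tau}(X)=\sum_{\gamma\in\mathcal G}k(\gamma)\,\mathrm{sgn}(X_{\gamma+h}-\mu)\,\Xi_h(X_{\gamma+\cdot}).
\label{eq:F}
\end{equation}
We set $F_{\beta,\tau}=0$ if one of the integrals fails to converge absolutely; we shall see that this is a null event. For $b(x)=x-\mu$ and $\kappa\equiv1$, (\ref{eq:F}) is simply $\sum_\gamma k(\gamma)(X_{\gamma+h}-\mu)$.

We quote one result, the compensation formula for Brownian excursions combined with Imhof's relation (\citealp{RY99}, Chapter XII; \citealp{Imh84}). Let $\ell$ be the local time of $X$ at $\mu$, normalized as in Tanaka's formula. Let $\varrho$ be a three-dimensional Bessel process started at $0$. For every predictable $Z\ge0$ and every measurable $\Psi\ge0$ on $[0,T]\times C[0,h]$,
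\begin{equation}
E_x\sum_{\gamma\in\mathcal G}Z_\gamma\Psi(\gamma,X_{\gamma+\cdot})
=\frac12\sum_\pm E_x\int_0^{T-h}Z_s\,E\left[\frac{\Psi(s,\mu\pm\varrho)}{\varrho_h}\right]d\ell_s.
\label{eq:exc}
\end{equation}
Recall also that $E_x\ell_T\le\sqrt T$, that $E\varrho_t^{-2}=1/t$, and that $\varrho_t-\int_0^tds/\varrho_s$ is a Wiener process.

\subsection{Verification of integrability and continuity}

\begin{lemma}
\label{lem:F}
Assume (H1) and (H2), and fix a design $\tau$ and $p<\infty$. Then $\sup_{x,\beta}E_x|F_{\beta,\tau}|^p<\infty$, and $(x,\beta)\mapsto F_{\beta,\tau}(x+X)$ is continuous into $L^p(\mathbb W_0)$. Consequently $E_{\omega,\beta_1}F_{\beta,\tau}$ is continuous in $(\omega,\beta_1,\beta)$.
\end{lemma}

\noindent{\it Proof.} By (\ref{eq:bounds}), $|g(x)|$ lies between $|y|e^{-C|y|}$ and $|y|e^{C|y|}$. Since $\kappa=1$ near $0$, the integral in $\Xi_h(\mu\pm\varrho)$ converges absolutely. Since $\kappa\ge1$,
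$$\Xi_h(\mu\pm\varrho)\le\exp\left\{C\left(1+\varrho^*+\int_0^h\frac{ds}{\varrho_s}\right)\right\}.$$
Both $\varrho^*$ and $\int_0^hds/\varrho_s$ have Gaussian tails. Hence (\ref{eq:exc}) and the Cauchy--Schwarz inequality bound $E_x\sum_\gamma\Xi_h^p$ uniformly. As the number of terms is at most $T/h$, the first claim follows.

It is now enough to prove continuity in probability. Let $F^\eta$ be obtained by deleting $[0,\eta]$ from the integral in (\ref{eq:Xi}), where $\kappa=1$ on $[0,\eta]$. By (\ref{eq:exc}), the sum of the absolute values of the deleted integrals has mean at most
$$C\,E\left[\varrho_h^{-1}\int_0^\eta(1+\varrho_s^{-1})ds\right]\le C\sqrt\eta.$$
So $F^\eta\to F_{\beta,\tau}$ in probability, uniformly in $(x,\beta)$.

Fix a level. Almost surely the Brownian path has no local extremum at this level at a positive time, and no excursion from it of length exactly $h$. Consider a sequence of levels converging to it. If $\gamma\in\mathcal G$, the path crosses the limiting level in every neighborhood of $\gamma$ and avoids it on an interval $(\gamma,\gamma+h+\eps]$. Hence $\gamma$ is a limit of starting times for the approximating levels. Conversely, if $\gamma\in(0,T-h)$ is a limit point of such times, the path stays weakly on one side of the level on $[\gamma,\gamma+h]$, and the two almost sure properties give $\gamma\in\mathcal G$. Distinct starting times are at least $h$ apart, so the terms of $F^\eta$ converge one by one. Thus $F^\eta$ is almost surely continuous at each given $(x,\beta)$. This proves the second claim, and the third follows from Lemma \ref{lem:lik}(iii). \hfill$\Box$

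\subsection{Verification of unbiasedness}
\label{subsec:unbiased}

Fix a sign and let $Y=\mu\pm\varrho$, so that $dY=dt/(Y-\mu)+dW$. By It\^o's formula and $bg'=g$, we have $d\Xi_t(Y)=\Xi_t(Y)\,\kappa\,dY/b(Y)$. It follows that
$$\frac{\Xi_t(Y)}{\varrho_t}=\mathcal E\left(\int\Big\{\frac{\kappa}{b(Y)}-\frac1{Y-\mu}\Big\}dW\right)_t.$$
This is a true martingale. Indeed, on an initial interval where $\kappa=1$ the integrand is bounded, by (\ref{eq:bounds}). After that, stop when $\varrho$ leaves $(1/j,j)$. Under the stopped change of measure $Y$ has drift $\kappa/b$, and the positive function $V=y^2-\log|y|$ satisfies
\begin{equation}
\frac12V''+\frac\kappa bV'\le C\left(1+|y|+\frac1{|y|}\right)-\frac1{2y^2}\le CV.
\label{eq:lyap}
\end{equation}
Hence the probability of stopping before $h$, under the changed measure, tends to $0$ as $j\to\infty$.

From now on $Y$ is considered under the probability with density $\Xi_h(Y)/\varrho_h$. With a new Wiener process $W$,
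\begin{equation}
Y_t=\mu+W_t+Z_t,\qquad Z_t=\int_0^t\frac{\kappa}{b(Y)}\,ds,\qquad \pm(Y_t-\mu)>0\ \mbox{ for }t>0.
\label{eq:Y}
\end{equation}
The process $Z$ is monotone. Looking at the last time before $t$ at which $|Y-\mu|\le1$, we find
\begin{equation}
(Y-\mu)^*\le1+C\int_0^h\kappa\,dt+2W^*,\qquad |Z_h|\le(Y-\mu)^*+W^*.
\label{eq:Ybound}
\end{equation}
For admissible $a$ and $s\le T-h$ define
$$M^\pm(s,\phi,a)=E\Lambda_h,\qquad
\Lambda_t=\exp\left(\int_0^t\phi(s+z)a(Y_z)dY_z-\frac12\int_0^t\phi^2(s+z)a^2(Y_z)dz\right).$$

Suppose first that $\phi$ is $C^1$. By It\^o's formula, $L_{\gamma+h}/L_\gamma$ is then an ordinary functional of $(\gamma,X_{\gamma+\cdot})$, and $\Lambda_h$ is the same functional of $(s,Y)$. If $\gamma$ is the $j$-th point of $\mathcal G$, then $\gamma+h$ is a stopping time at which the $j$-th term of (\ref{eq:F}) is known. In that term of $E_x[F_{\beta,\tau}L_T]$ we may therefore replace $L_T$ by $L_{\gamma+h}$. Applying (\ref{eq:exc}) to each sign gives
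\begin{equation}
E_{\omega,a}F_{\beta,\tau}=\frac12\int k(s)\,(M^+-M^-)(s,\phi,a)\,\lambda_{\omega,a}(ds),
\label{eq:key}
\end{equation}
where $\lambda_{\omega,a}(ds)=E_x[L_s\,d\ell_s]=E_x[L_T\,d\ell_s]$. This measure is finite, and it is equivalent to Lebesgue measure because $L_T>0$.

Now take $a=b$. By (\ref{eq:Y}), $b(Y)dY=\kappa\,dt+b(Y)dW$, and so
$$\Lambda_h=\exp\left(\int_0^h\kappa(t)\phi(s+t)dt\right)\mathcal E\left(\int\phi(s+\cdot)\,b(Y)dW\right)_h.$$
The last factor has mean one, by (\ref{eq:Ybound}) and Novikov's criterion on short subintervals. Therefore
\begin{equation}
M^+(s,\phi,b)=M^-(s,\phi,b)=\exp\left(\int_0^h\kappa(t)\phi(s+t)dt\right),
\label{eq:equal}
\end{equation}
and (\ref{eq:key}) vanishes. The pairs $(x,\phi)$ with $\phi\in C^1$ are dense in $\mathcal K$, and $R$ is arbitrary. With Lemma \ref{lem:F} we have proved the following.

\begin{theorem}
\label{th:moment}
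Assume (H1) and (H2). For every $\beta\in\fB$, every design $\tau$, every initial value $x$ and every bounded measurable $\phi$, the statistic $F_{\beta,\tau}$ has moments of all orders under $P_{(x,\phi),\beta}$, and
$$E_{(x,\phi),\beta}\,F_{\beta,\tau}=0.$$
\end{theorem}

\section{Identification from the moment conditions}
\label{sec:ident}

\subsection{Assumptions}

Call $a$ \emph{locally odd at $\mu$} if $a(\mu+y)=-a(\mu-y)$ for all small $y$. We add two assumptions.
\begin{itemize}
\item[(H3)] The map $\beta\mapsto b_\beta$ is one-to-one, and $\zeta^T\nabla_\beta b_\beta\not\equiv0$ for all $\beta$ and all $\zeta\ne0$.
\item[(H4)] If $b_\beta$ is locally odd at $\mu_\beta$, then no $b_{\beta_1}$ with $\beta_1\neq\beta$, and no $\zeta^T\nabla_\beta b_\beta$ with $\zeta\ne0$, is locally odd at $\mu_\beta$.
\end{itemize}
Assumption (H3) would be needed even if the $\phi_i$ were known. Assumption (H4) is automatic if $b_\beta''(\mu_\beta)\neq0$ for all $\beta$. The affine drifts $x-\mu$ satisfy (H1)--(H4) when $\mu$ ranges over a compact interval. So do the drifts $y+\alpha(\sqrt{1+y^2}-1)$, with $y=x-\mu$, $\beta=(\mu,\alpha)$ and $|\alpha|\le\alpha_0<1$, which pull with different strengths on the two sides of the equilibrium.

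Let $\mathcal T$ be the countable set of designs in which $h$ is rational and $\kappa,k$ are piecewise linear with rational nodes and values. Fix $\beta$, and a probability measure $\Pi$ on $\mathcal K$ with $\Pi(\phi\neq0)>0$. We shall rule out a global and a local failure of identification:
\begin{itemize}
\item[(G)] for some $\beta_1\ne\beta$, $\ \int E_{\omega,\beta_1}F_{\beta,\tau}\,\Pi(d\omega)=0$ for all $\tau\in\mathcal T$;
\item[(L)] for some unit vector $\zeta$, $\ \int E_{\omega,\beta}[F_{\beta,\tau}\,\zeta^TS]\,\Pi(d\omega)=0$ for all $\tau\in\mathcal T$.
\end{itemize}
In case (G) put $a=b_{\beta_1}$. In case (L) put $\dot b=\zeta^T\nabla_\beta b_\beta$ and $a=b+\eta\dot b$, where $\eta$ is a complex number with $|\eta|<1$.

\subsection{Reduction to a single starting time}

By (\ref{eq:Ybound}), the finite variation part of $\log\Lambda_h$ and the quadratic variation of its real part are bounded in modulus by $C_1+C_2W^{*2}$. Only $C_1$ depends on $\int\kappa$. Since $W^*$ is the maximum over $[0,h]$, there is $h_*>0$ such that
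\begin{equation}
E|\Lambda_h|^2\le C(m)\qquad\mbox{whenever } h\le h_*\mbox{ and }\int_0^h\kappa\,dt\le m,
\label{eq:UI}
\end{equation}
uniformly in $s$, $\phi$ and $\eta$. From now on $h\le h_*$. Then $M^\pm$ is bounded, holomorphic in $\eta$, and continuous in $(s,\phi)$ for the $L^2$ norm. Approximating $\phi$ boundedly and almost everywhere by $C^1$ functions, and using Lemma \ref{lem:lik}(i), we see that (\ref{eq:key}) holds for all $\omega\in\mathcal K$ and real $a$.

Let $\lambda_\omega$ stand for $\lambda_{\omega,a}$ in case (G) and for $\lambda_{\omega,b}$ in case (L). Write $\Pi(d\omega)\lambda_\omega(ds)=\Pi_s(d\omega)ds$. For almost every $s$, the measure $\Pi_s$ is finite and equivalent to $\Pi$. Put
$$D(s,a)=\int(M^+-M^-)(s,\phi,a)\,\Pi_s(d\omega).$$
In case (L) we may differentiate (\ref{eq:key}) at $\eta=0$. By Lemma \ref{lem:lik}(ii), the derivative of the left side is $E_{\omega,\beta}[F_{\beta,\tau}\zeta^TS]$, and $\lambda_{\omega,a}\to\lambda_{\omega,b}$ in total variation. By (\ref{eq:equal}), $M^+-M^-$ vanishes at $\eta=0$. Now let $k$ vary. For almost every $s$, and all the countably many $(h,\kappa)$ with $h<T-s$, we obtain
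\begin{equation}
D(s,a)=0\ \mbox{ in case (G)},\qquad \partial_\eta D(s,a)\big|_{\eta=0}=0\ \mbox{ in case (L)}.
\label{eq:D}
\end{equation}

Take $\phi(t)$ to be the upper limit of the averages of $\phi$ over $[t,t+1/j]$, which is jointly measurable. Translation is continuous in $L^1$. Hence there are rationals $\eps_j\downarrow0$ such that $\phi(s+\eps_j)\to\phi(s)$ for almost every $(\omega,s)$. By Fubini's theorem we can fix $s\in(0,T)$ with the following properties: (\ref{eq:D}) holds; $\Pi_s$ is finite and $\Pi_s(\phi(s)\ne0)>0$; and for $\Pi_s$-almost every $\omega$, the points $s$ and $s+\eps_j<T$ are Lebesgue points of $\phi$, with $\phi(s+\eps_j)\to\phi(s)$. The function
$$G(z)=\int e^{z\phi(s)}\,\Pi_s(d\omega)$$
is then entire, and strictly convex on $\mathbb R$.

\subsection{Designs with short pulses}

Let $B(x)=\int_\mu^xb$ and $A(x)=\int_\mu^xa$. For $u\ge0$ let $x_-(u)\le\mu\le x_+(u)$ be the solutions of $B(x)=u$, and put
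$$H_\pm(u)=A(x_\pm(u)),\qquad \Gamma_\pm(u)=b^2(x_\pm(u)),\qquad \Delta=\Gamma_+-\Gamma_-.$$
Note that $x_\pm'=1/b(x_\pm)$ and $\Gamma_\pm'=2b'(x_\pm)$. Let $\chi$ be the symmetric triangular density on $[1/2,1]$. A \emph{pulse} of mass $m$ at time $t_0$ is the function $m\delta^{-1}\chi((t-t_0)/\delta)$. We take $\kappa$ equal to $1$ plus one or two pulses, with all constants rational, and let $\delta\to0$.

Consider a pulse on $I=[t_0,t_0+\delta]$, where $s+t_0$ is a Lebesgue point of $\phi$. Since $dB(Y)=(\kappa+b'(Y)/2)dt+b(Y)dW$,
\begin{equation}
B(Y_{t_0+\delta})=B(Y_{t_0})+m+o_P(1).
\label{eq:pulse1}
\end{equation}
Next, $\int_I|\phi(s+t)-\phi(s+t_0)|\,|dZ_t|=o_P(1)$. Indeed, for any $\eps>0$ the part of $I$ on which $|Z_t-Z_{t_0}|\le\eps$ contributes at most $2R\eps$. On the remaining part, with probability tending to one, $|Y-\mu|\ge\eps/2$ and hence $|dZ_t|\le C_\eps\,dt/\delta$, so the Lebesgue property applies. Finally $Y_t=Y_{t_0}+Z_t-Z_{t_0}+o_P(1)$ uniformly on $I$, and the variation of $Z$ is bounded in probability by (\ref{eq:Ybound}). The ordinary chain rule gives
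\begin{equation}
\log\Lambda_{t_0+\delta}-\log\Lambda_{t_0}=\phi(s+t_0)\{A(Y_{t_0+\delta})-A(Y_{t_0})\}+o_P(1).
\label{eq:pulse2}
\end{equation}

\subsubsection{One pulse}

Take a pulse of mass $u$ at time $0$, and $h=\delta$. By (\ref{eq:pulse1}), (\ref{eq:pulse2}) and (\ref{eq:UI}), $M^\pm\to\exp\{\phi(s)H_\pm(u)\}$ boundedly. Hence
\begin{equation}
\lim_{\delta\to0}D(s,a)=G(H_+(u))-G(H_-(u)).
\label{eq:one}
\end{equation}

\subsubsection{Two pulses}

Suppose that $H_+=H_-=H$. Then $H$ is $C^2$ on $(0,\infty)$, with $r:=H'=(a/b)(x_\pm)$. For $0<u<v$, take a pulse of mass $u$ at time $0$ and one of mass $v-u$ at time $\eps=\eps_j$, and let $h=\eps+\delta$.

Let $\bar Y$ solve $d\bar Y=dt/b(\bar Y)+dW$ with $\bar Y_0=x_\pm(u)$. By (\ref{eq:lyap}) it neither reaches $\mu$ nor explodes. Define $\bar\Lambda$ from $\bar Y$ as $\Lambda$ was defined from $Y$, and put $U=B(\bar Y)$. Since $1/b$ is locally Lipschitz away from $\mu$, we have $\sup_{[\delta,\eps]}|Y-\bar Y|=o_P(1)$. Applying (\ref{eq:pulse1}) and (\ref{eq:pulse2}) to both pulses,
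$$\lim_{\delta\to0}M^\pm=e^{\phi(s)H(u)}E[\bar\Lambda_\eps f(U_\eps)],\qquad f(z)=\exp\left[\phi(s+\eps)\{H(z+v-u)-H(z)\}\right].$$
By It\^o's formula, $\bar\Lambda_tf(U_t)$ has drift $\bar\Lambda_t\,\mathcal A^\pm_tf(U_t)$, where
$$\mathcal A_t^\pm f=\phi(s+t)rf+f'+\tfrac14\Gamma_\pm'f'+\Gamma_\pm\left\{\phi(s+t)rf'+\tfrac12f''\right\}.$$
Stop when $U$ leaves $[u/2,2u]$. This happens before time $\eps$ with probability $O(\eps^4)$. The stopped variable is bounded in $L^2$, and so is $\bar\Lambda_\eps f(U_\eps)$, by (\ref{eq:UI}) and Fatou's lemma. Therefore
$$E[\bar\Lambda_\eps f(U_\eps)]=f(u)+\int_0^\eps\mathcal A^\pm_tf(u)\,dt+o(\eps),$$
uniformly in $\phi$ and $\eta$. On subtracting the two signs, only the terms containing $\Gamma_\pm$ survive. Dividing by $\eps_j$ and using dominated convergence, we get
\begin{align}
\lim_{j\to\infty}\frac4{\eps_j}\lim_{\delta\to0}D(s,a)
={}&G'(H(v))\left[\Delta'(u)\{r(v)-r(u)\}+2\Delta(u)\{r'(v)-r'(u)\}\right]\notag\\
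&+2G''(H(v))\,\Delta(u)\{r^2(v)-r^2(u)\}.
\label{eq:two}
\end{align}
In case (L), the limits in (\ref{eq:one}) and (\ref{eq:two}) are limits of uniformly bounded holomorphic functions of $\eta$. By Vitali's theorem they commute with $\partial_\eta$.

\subsection{Verification of global and local identification}

\subsubsection{Case (G)}

By (\ref{eq:D}), (\ref{eq:one}) and continuity, $G\circ H_+=G\circ H_-$ on $[0,\infty)$. Suppose that $\mu_{\beta_1}>\mu$. Then $H_->0$ on $(0,\infty)$, while $H_+$ is negative near $0$ and returns to $0$ at some $u_1>0$. Rolle's theorem, with $u\downarrow0$, gives $G'(0)=0$. Strict convexity then gives $G(H_-(u_1))>G(0)=G(H_+(u_1))$, a contradiction. The case $\mu_{\beta_1}<\mu$ is symmetric.

Thus $a(\mu)=0$, and both $H_\pm$ are strictly increasing. If they differed on an interval, they would lie there on opposite sides of the minimizer of $G$. Then one of $G\circ H_\pm$ would increase strictly and the other decrease. Hence $H_+=H_-$.

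If $b$ is locally odd at $\mu$, then $x_+(u)+x_-(u)=2\mu$ for small $u$. So $H_+=H_-$ makes $a$ locally odd at $\mu$, contrary to (H4). We may therefore assume that $b$ is not locally odd.

The right side of (\ref{eq:two}) vanishes for all $0<u<v$. Since $a$ and $b$ are $C^2$ and vanish at $\mu$, the ratio $a/b$ is $C^1$ on $\mathbb R$. So $r$ is continuous at $0$ and $r'$ is integrable near $0$. Suppose that $r$ is not constant. As $G'$ has at most one real zero, we can fix $v$ with $r(v)\ne r(0)$ and $G'(H(v))\neq0$. Then, for small $u$,
$$|\Delta'(u)|\le C(1+|r'(u)|)\,|\Delta(u)|.$$
Since $\Delta(0)=0$, Gronwall's inequality gives $\Delta=0$ near $0$. But $x_\pm'=\pm\Gamma_\pm^{-1/2}$, so $x_++x_-=2\mu$ near $0$ and $b$ is locally odd, a contradiction. Hence $r$ is constant. The normalization in (H2) now gives $a=b$, contrary to (H3).

\subsubsection{Case (L)}

Here $H_\pm(u)=u+\eta\dot H_\pm(u)$, with $\dot H_\pm(u)=\int_\mu^{x_\pm(u)}\dot b$. Differentiating (\ref{eq:one}) gives $G'(u)\{\dot H_+(u)-\dot H_-(u)\}=0$, so that $\dot H_+=\dot H_-$. In particular $\dot b(\mu)=0$, since otherwise $\dot H_\pm$ would have opposite signs near $0$. As before, (H4) excludes a locally odd $b$.

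Write $r=1+\eta\rho$, where $\rho=(\dot b/b)(x_\pm)$. Differentiating (\ref{eq:two}) gives
$$G'(v)\left[\Delta'(u)\{\rho(v)-\rho(u)\}+2\Delta(u)\{\rho'(v)-\rho'(u)\}\right]+4G''(v)\Delta(u)\{\rho(v)-\rho(u)\}=0.$$
The function $\dot b$ is $C^2$, so the same Gronwall argument shows that $\rho$ is constant. Thus $\dot b$ is a multiple of $b$. Differentiate the identities $b_\beta(\mu_\beta)=0$ and $b_\beta'(\mu_\beta)=1$ in the direction $\zeta$. The first gives $\zeta^T\nabla\mu_\beta=0$, and the second then gives $\dot b'(\mu)=0$. Hence $\dot b\equiv0$, contrary to (H3).

We have thus established the next theorem.

\begin{theorem}
\label{th:ident}
Assume (H1)--(H4). Let $\Pi$ be a probability measure on $\mathcal K$ with $\Pi(\phi\neq0)>0$, and let $\beta\in\fB$. For each $\beta_1\ne\beta$ there is $\tau\in\mathcal T$ with $\int E_{\omega,\beta_1}F_{\beta,\tau}\,\Pi(d\omega)\ne0$. For each $\zeta\neq0$ there is $\tau\in\mathcal T$ with $\int E_{\omega,\beta}[F_{\beta,\tau}\,\zeta^TS]\,\Pi(d\omega)\neq0$.
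\end{theorem}

\section{Root-$n$ consistency and asymptotic normality}
\label{sec:asymp}

\subsection{Assumptions}

If all the $\phi_i$ vanish, the data say nothing about $\beta$. Our only condition on the incidental parameters keeps them bounded and away from this case.
\begin{itemize}
\item[(H5)] For some constants $R,c>0$, we have $\omega_1,\ldots,\omega_n\in\mathcal K$ and
$$\frac1n\sum_{i=1}^n\ \sup_{t\le T}\left|\int_0^t\phi_i(s)ds\right|\ge c.$$
\end{itemize}
Let $\mathcal P$ be the set of probability measures on $\mathcal K$ under which $\sup_t|\int_0^t\phi|$ has mean at least $c$. It is weakly compact, and (H5) says that $\Pi_n=n^{-1}\sum_i\delta_{\omega_i}$ belongs to it. The true parameter is denoted by $\beta_0$.

Enumerate $\mathcal T=\{\tau_1,\tau_2,\ldots\}$. By Lemma \ref{lem:F} we can choose weights $w_j>0$ with
$$w_j\,\sup_{x,\beta}\left(E_x|F_{\beta,\tau_j}|^j\right)^{1/j}\le2^{-j}.$$
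They do not depend on $R$ or $c$. We regard $\bF_\beta=(w_jF_{\beta,\tau_j})_{j\ge1}$ as an element of the Hilbert space of square-summable sequences, and set
$$\bar\bF_n(\beta)=\frac1n\sum_{i=1}^n\bF_\beta(X_i),\qquad J(\omega,\beta)=E_{\omega,\beta}[\bF_\beta S^T].$$
Writing $\Pi$ in place of $\omega$ means integrating over $\omega$ with respect to $\Pi$.

\subsection{Regularity conditions and their verification}

We shall use four properties.
\begin{itemize}
\item[(1)] For every $p<\infty$, $\ \sum_jw_j\sup_{\omega,\beta_0,\beta}\left(E_{\omega,\beta_0}|F_{\beta,\tau_j}|^p\right)^{1/p}<\infty$.
\item[(2)] $\sup_\omega E_{\omega,\beta_0}\|\bF_\beta-\bF_{\beta_0}\|^2\to0$ as $\beta\to\beta_0$.
\item[(3)] $J$ is continuous, and uniformly $E_{\omega,\beta_0}\bF_\beta=J(\omega,\beta)(\beta_0-\beta)+O(\|\beta-\beta_0\|^2)$.
\item[(4)] There is $c_1>0$ such that, for all $\Pi\in\mathcal P$, $\beta,\beta_0\in\fB$ and $\zeta\in\mathbb R^q$,
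$$\|J(\Pi,\beta)\zeta\|\ge c_1\|\zeta\|,\qquad \|E_{\Pi,\beta_0}\bF_\beta\|\ge c_1\|\beta-\beta_0\|.$$
\end{itemize}
Conditions (1) and (2) follow from Lemma \ref{lem:F}, Lemma \ref{lem:lik}(i), H\"older's inequality and the choice of the weights.

For (3), Theorem \ref{th:moment} gives $E_{\omega,\beta_0}\bF_\beta=(E_{\omega,\beta_0}-E_{\omega,\beta})\bF_\beta$, and Lemma \ref{lem:lik}(ii) gives the expansion. Thus we differentiate the law of the data and never the moment function, which has jumps in $\beta$. The expansion exhibits $J$ as a uniform limit of difference quotients. These are continuous by Lemma \ref{lem:F}, so $J$ is continuous.

The first inequality in (4) follows from Theorem \ref{th:ident} and compactness. Together with (3), it gives the second one when $\|\beta-\beta_0\|$ is smaller than some fixed $\eps>0$. On the compact set where $\|\beta-\beta_0\|\ge\eps$, the continuous function $\|E_{\Pi,\beta_0}\bF_\beta\|$ is positive by Theorem \ref{th:ident}. This proves (4).

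\subsection{Root-$n$ consistency}

Let $\fB_n$ consist of the points of $\fB$ on the lattice of mesh $n^{-1/2}$ through a corner of $\fB$. Define
$$\tilde\beta_n\in\arg\min_{\beta\in\fB_n}\|\bar\bF_n(\beta)\|.$$
Put $e_n(\beta)=\sqrt n\,\|\bar\bF_n(\beta)-E\bar\bF_n(\beta)\|$. Apply the Marcinkiewicz--Zygmund inequality to each coordinate and sum the $L^p$ norms. By (1), this gives $Ee_n^p(\beta)\le C_p$ for every $p$.

Choose $\beta^*\in\fB_n$ with $\sqrt n\|\beta^*-\beta_0\|\le\sqrt q$. If $\tilde\beta_n=\beta$, then $\|\bar\bF_n(\beta)\|\le\|\bar\bF_n(\beta^*)\|$, and (3) and (4) imply
$$c_1\sqrt n\,\|\beta-\beta_0\|\le C+e_n(\beta)+e_n(\beta^*).$$
By Markov's inequality, $P(\tilde\beta_n=\beta)\le C(1+\sqrt n\|\beta-\beta_0\|)^{-q-3}$. Multiplying by $n\|\beta-\beta_0\|^2$ and summing over the lattice proves our first main result.

\begin{theorem}
\label{th:rate}
Assume (H1)--(H4), and let $R,c>0$. There is a constant $C$ such that
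$$E\|\tilde\beta_n-\beta_0\|^2\le C/n$$
for every $n$, every $\beta_0\in\fB$, and all $\omega_1,\ldots,\omega_n$ satisfying (H5) with these $R$ and $c$.
\end{theorem}

The order $1/n$ could not be improved even if the $\phi_i$ were known, since the Fisher information per individual is bounded.

\subsection{Asymptotic normality}

Let $\beta_0$ be an interior point of $\fB$, and let $\mathbf e_1,\ldots,\mathbf e_q$ be the standard basis. Let $\hat J_n$ have columns $n^{1/4}\{\bar\bF_n(\tilde\beta_n)-\bar\bF_n(\tilde\beta_n+n^{-1/4}\mathbf e_l)\}$. Writing $J^+=(J^TJ)^{-1}J^T$, define
$$\hat\beta_n=\tilde\beta_n+\hat J_n^+\bar\bF_n(\tilde\beta_n),\qquad
\hat\Sigma_n=\frac1n\sum_{i=1}^n\{\hat J_n^+\bF_{\tilde\beta_n}(X_i)\}\{\hat J_n^+\bF_{\tilde\beta_n}(X_i)\}^T.$$
These are given arbitrary values when they are undefined, an event whose probability will be seen to tend to zero.

By Theorem \ref{th:rate}, with probability as close to one as we wish, $\tilde\beta_n$ is one of a bounded number of lattice points within $O(n^{-1/2})$ of $\beta_0$. In proving convergence in probability we may therefore replace $\tilde\beta_n$ by a deterministic sequence $\beta_n=\beta_0+O(n^{-1/2})$.

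Put $J_n=J(\Pi_n,\beta_0)$. By (3) and the bound on $e_n$, we have $\hat J_n=J_n+o_P(1)$. By (4), $J_n^+$ is bounded and $\hat J_n^+=J_n^++o_P(1)$. Using (3) for the mean and (2) for the variance,
$$\sqrt n\{\bar\bF_n(\beta_n)-\bar\bF_n(\beta_0)\}=-J_n\sqrt n(\beta_n-\beta_0)+o_P(1).$$
Consequently
$$\sqrt n(\hat\beta_n-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi_{ni}+o_P(1),\qquad \psi_{ni}=J_n^+\bF_{\beta_0}(X_i).$$
The $\psi_{ni}$ are independent and have bounded fourth moments. By Theorem \ref{th:moment}, each of them has mean zero. Let $\Sigma_n=n^{-1}\sum_iE\psi_{ni}\psi_{ni}^T$. Then $\hat\Sigma_n-\Sigma_n=o_P(1)$, by (2) and Chebyshev's inequality.

With $S_i$ the score of the $i$-th individual, $n^{-1}\sum_iE\psi_{ni}S_i^T=J_n^+J_n=\mathbb I_q$. The scores have bounded variances, so the Cauchy--Schwarz inequality gives $\zeta^T\Sigma_n\zeta\ge1/C$ for unit vectors $\zeta$. Lyapunov's central limit theorem now yields our second main result.

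\begin{theorem}
\label{th:normal}
Assume (H1)--(H4), and suppose that (H5) holds with fixed $R$ and $c$ for all large $n$. If $\beta_0$ is interior to $\fB$, then as $n\to\infty$,
$$\sqrt n\,\hat\Sigma_n^{-1/2}(\hat\beta_n-\beta_0)\stackrel{\mathcal L}{\rightarrow}N(0,\mathbb I_q).$$
\end{theorem}

No averages of the $\phi_i$ are required to converge. For given $R$ and $c$, finitely many moment functions suffice in both theorems. Indeed, by (1) and Lemma \ref{lem:lik}(ii), discarding the coordinates $j>N$ lowers $c_1$ in (4) by an amount that tends to zero as $N\to\infty$.

\section{Failure of the root-$n$ rate}
\label{sec:lower}

Fix $R$ and $c$ with $c<RT$. Let $\mathcal R_n$ be the infimum, over all estimators, of the largest mean squared error over $\beta\in\fB$ and over $\omega_1,\ldots,\omega_n$ satisfying (H5). In this section $x^i=0$. Note that (H5) holds if each $\phi_i$ takes its values in $[c/T,R]$.

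We use Le Cam's two-point bound (\citealp{Tsy09}, Chapter 2). Let $Q_0$ and $Q_1$ be laws of the sample under $\beta_0$ and $\beta_1$, each mixed over incidental parameters satisfying (H5). Then
\begin{equation}
\mathcal R_n\ge\frac{\|\beta_1-\beta_0\|^2}4\int\min(dQ_0,dQ_1)\ge\frac{\|\beta_1-\beta_0\|^2}{8\{1+\chi^2(Q_1,Q_0)\}}.
\label{eq:lecam}
\end{equation}

\subsection{Odd perturbations of a linear drift}

Suppose that $b_{\beta_0}(x)=x-\mu$ at an interior point $\beta_0$, and that $\dot b=\zeta^T\nabla_\beta b_{\beta_0}$ is odd about $\mu$ for some unit vector $\zeta$. We show that there is no information in this direction, by a completeness argument of the kind used by \citet{Cha10}.

Fix a constant $\phi_0\in(c/T,R)$. Let $P=P_{(0,\phi_0),\beta_0}$ and $y_t=X_t-\mu$. For a continuous function $w$ of small supremum norm, let $\phi_w$ solve $\phi_w'+\phi_w^2=\phi_0^2+w$ with $\phi_w(T)=\phi_0$. Its values lie in $(c/T,R)$. As in \citet{CM45}, It\^o's formula gives
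$$N_w:=\frac{dP_{(0,\phi_w),\beta_0}}{dP}=\mathrm{const}\cdot\exp\left(-\frac12\int_0^Tw(t)y_t^2\,dt\right),$$
and $N_w\in L^4(P)$ for small $w$. A Laplace transform that vanishes near the origin is that of the zero measure. Hence the $N_w$ span a dense subspace of the square-integrable functions of the path $y^2$.

By It\^o's formula and the oddness of $\dot b$, the score $\zeta^TS$ is such a function, and it has mean zero. So for each $\eps>0$ there are finitely many $w^{(j)}$ and real numbers $d_j$ such that, with $N_j=N_{w^{(j)}}$,
$$\Big\|\zeta^TS+\sum_jd_j(N_j-1)\Big\|_{L^2(P)}\le\eps.$$

Let $t>0$ be small, and let $d_j^\pm$ be the positive and negative parts of $d_j$. Under $\beta_1=\beta_0+t\zeta$, draw the $\phi_i$ independently, equal to $\phi_{w^{(j)}}$ with probability $td_j^+$ and to $\phi_0$ otherwise. Under $\beta_0$ do the same with probabilities $td_j^-$. By Lemma \ref{lem:lik}(ii) and H\"older's inequality, the $P$-densities of one observation are
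$$f_1=1+t\zeta^TS+t\sum_jd_j^+(N_j-1)+O(t^2),\qquad f_0=1+t\sum_jd_j^-(N_j-1)\ge\frac12,$$
where the remainder is measured in $L^2(P)$. Their $\chi^2$ divergence is at most $3\eps^2t^2$ for small $t$. With $t=1/(\eps\sqrt n)$, (\ref{eq:lecam}) gives $\liminf n\mathcal R_n\ge1/(8e^3\eps^2)$. Since $\eps$ is arbitrary, we obtain the following.

\begin{theorem}
\label{th:odd}
Assume (H1) and $c<RT$. Suppose that $b_{\beta_0}(x)=x-\mu$ at an interior point $\beta_0$, and that $\zeta^T\nabla_\beta b_{\beta_0}$ is odd about $\mu$ for some $\zeta\neq0$. Then $n\mathcal R_n\to\infty$.
\end{theorem}

An example is $b_\beta(x)=x+\beta x^3/(1+x^2)$ with $|\beta|\le1/2$, which satisfies (H1)--(H3). Hence (H4) cannot be removed from Theorem \ref{th:rate}.

\subsection{Loss of the equilibrium}

\citet{MB16} fit an affine $b_\beta$ to stock prices, with a non-constant diffusion coefficient, and find a slope near zero. This suggests looking at $b_\beta(x)=1+\beta x$, $0\le\beta\le1$, whose zero escapes to infinity as $\beta\to0$.

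Let $\phi_0$ be a strictly decreasing affine function with values in $(c/T,R)$. For $\beta>0$ put
$$\alpha=\beta\phi_0,\qquad m(t)=\exp\int_0^t\alpha,\qquad \vartheta(t)=\frac1{\alpha(t)m^2(t)}+\int_0^tm^{-2}.$$
For small $\beta$ we have $\vartheta'=-(\alpha'+\alpha^2)/(\alpha m)^2>0$. Let $\tilde W$ be a Wiener process independent of $W$, and set
$$\phi(t)=\phi_0(t)m(t)+\alpha(t)m(t)\tilde W(\vartheta(t)).$$
We claim that $\int_0^\cdot\phi+W$ has law $P_{(0,\phi_0),\beta}$. This is an instance of the innovation representation of linear filtering, and it can be checked directly. Under $P_{(0,\phi_0),\beta}$, the process $X$ is Gaussian with mean $\int_0^t\phi_0m$ and covariance $m(s)m(t)\int_0^{s\wedge t}m^{-2}$. This covariance minus $s\wedge t$ is $C^1$ and vanishes on the axes. Off the diagonal its mixed derivative is
$$\alpha(s)m(s)\,\alpha(t)m(t)\,\vartheta(s\wedge t),$$
which is the covariance of $\phi$. The claim follows.

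So the parameter $\beta$ with factor $\phi_0$ gives the same law as the parameter $0$ with the random factor $\phi$. Now $m-1$ and $\alpha$ are $O(\beta)$, while $\vartheta(T)=O(1/\beta)$. By the reflection principle, $\phi$ leaves $[c/T,R]$ with probability at most $Ce^{-c_2/\beta}$, for some $c_2>0$. Take $\beta=c_2/(2\log n)$, and condition $n$ independent copies of $\phi$ to stay in $[c/T,R]$. This changes the law of the sample by $O(1/n)$ in total variation. The first inequality in (\ref{eq:lecam}) gives our last result.

\begin{theorem}
\label{th:log}
For $b_\beta(x)=1+\beta x$, $\fB=[0,1]$ and $c<RT$, we have $\liminf_{n\to\infty}(\log n)^2\,\mathcal R_n>0$.
\end{theorem}

In contrast, on $[\eps,1]$ this family is, up to scale, $x-\mu$ with $\mu=-1/\beta$ in a compact interval. Theorem \ref{th:rate} then gives $\mathcal R_n=O(1/n)$.

\section{Summary and conclusion}
\label{sec:conclusion}

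\citet{MB16} estimate the shape $b_\beta$ of a product drift with the help of observed covariates. For unit diffusion coefficient and under (H1)--(H5), we have shown that the covariates are not needed for $\sqrt n$-consistent and asymptotically normal inference on $\beta$. Excursions above and below the equilibrium, suitably weighted, respond identically to any bounded time-varying factor, and comparing them removes that factor exactly. Theorems \ref{th:odd} and \ref{th:log} show that the parametric rate can be lost through reflection symmetry or through loss of the equilibrium.

We have not identified the smallest possible asymptotic variance, nor studied which designs work best in finite samples. Our results do not cover discrete observation, a state-dependent diffusion coefficient, or covariates that respond to the path. They also do not cover drifts with several zeros. There the auxiliary process (\ref{eq:Y}) can reach a neighboring zero, and we do not know whether exact moment conditions exist in general.

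\end{document}
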